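\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{var}_n}
\newcommand{\cov}{\operatorname{cov}_n}
\newcommand{\sRF}{\hat{\sigma}_{RF}^2}
\newcommand{\smin}{\hat{\sigma}_{\min}^2}

\begin{document}

\begin{frontmatter}

\title{Out-Of-Bag Estimation of Residual Variance without Consistency of the Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sample variance of the out-of-bag residuals of a random forest is known to estimate the residual variance consistently if the forest is $L_2$-consistent. We give a correction of this estimator, computed from the same forest, that makes the assumption unnecessary. It is $L_1$-consistent for every design, regression function, splitting rule and number of trees. Under a fourth-moment bound and for bounded regression functions, its error is controlled, independently of the dimension, by the error of the forest on a single node. For Breiman's forest and sparse regression functions whose variables are visible to the split criterion, it attains the low-dimensional minimax exponent among exponentially many covariates. This requires smoothness only on an unknown cube, and no knowledge of its order. Lower bounds show that the uncorrected estimator can be polynomially slower and that, for smoothness at most one, our logarithmic factor is the exact price of adaptation.
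\end{abstract}

\end{frontmatter}

\section{Introduction}

A random forest \cite{breiman2001} averages regression trees grown on resampled versions of the data. Each tree misses some observations, and these out-of-bag (OOB) observations provide residuals without a separate test set. Mendez and Lohr \cite{mendez2011} used them to estimate the residual variance $\sigma^2$. Ramosaj and Pauly \cite[Theorem~1]{ramosaj2019} proved that their sample variance $\sRF$ converges to $\sigma^2$ in $L_1$, provided that the infinite forest $m_n$ and the regression function $m$ satisfy
\begin{equation}\label{cons}
\E[(m_n(\X)-m(\X))^2]\longrightarrow0 .
\end{equation}
The extension to finite forests in \cite{ramosaj2021} keeps this hypothesis. It is a demanding one. The standard proofs for CART forests use additivity or an impurity decrease condition \cite{scornet2015,chi2022,klusowski2024}, and forests can be inconsistent \cite{tang2018}. Even when \eqref{cons} holds, the estimation error of the forest enters $\sRF$ as a bias.

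Estimators that avoid fitting $m$ have complementary properties. Nearest neighbor estimators are universally consistent in fixed dimension; see \cite{devroye2018} and the references there. For $\beta$-H\"older functions of $s$ variables with $\beta\le1$, differences of close pairs give the rate $n^{-1/2}\vee n^{-4\beta/(4\beta+s)}$ \cite{robins2008,shen2020}. For $1<\beta<s/4$, Aronow and Lopatto \cite{aronow2026} and Dobriban et al.\ \cite{dobriban2026} recently obtained $n^{-2(\beta+1)/(s+4)}$. By \cite{aronow2026}, these are the minimax exponents of the root-mean-square error when the design density need not be smooth. The estimators of \cite{aronow2026,dobriban2026} are tuned with $\beta$. Their guarantees assume smoothness on the whole domain, and $s$ counts all covariates, relevant or not.

Here we construct one estimator $\smin$ with the following properties.
\begin{itemize}
\item It is $L_1$-consistent in the model of \cite{ramosaj2019} without \eqref{cons}, even for a single tree (Theorem~\ref{universal}).
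\item It retains the accuracy of $\sRF$, and it satisfies a dimension-free bound in which only the error of the forest on one node appears (Theorem~\ref{oracle}).
\item It attains the exponents above for unknown $\beta$ when $m$ is smooth only on an unknown cube. With Breiman's forest, $s$ is the number of relevant covariates, provided CART can detect them. The total number $p$ may be exponential in $n$ and does not enter the rate (Theorem~\ref{rates}).
\end{itemize}
Theorem~\ref{lower} shows that, for $s>2\beta$, no forest gives these rates to $\sRF$. It also shows that they are the exact adaptive rates for $\beta\le1$.

The construction rests on an exponential inequality: a variance estimate formed from OOB contrasts rarely falls below $\sigma^2$, however poor the forest is. One can therefore take a penalized minimum of many such estimates, and only one of them has to be good. Several ingredients are borrowed. Penalized selection among estimators of a quadratic functional is due to Laurent and Massart \cite{laurent2000}, and the smallest local variances were used to estimate a noise level in \cite{kennedy2018}. Our convexity argument follows Hoeffding's treatment of $U$-statistics \cite{hoeffding1963}. We also use a variant of the stability bound of \cite{soloff2024} and of the two-scale contrasts of \cite{aronow2026,dobriban2026}. That early CART splits select relevant variables was shown for additive models in \cite{scornet2015}. The adaptation bound combines the argument of \cite{brown1996,efromovich1996} with moment-matching priors as in \cite{shen2020,aronow2026}.

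Section~2 fixes the model and states two preliminary results. Section~3 defines the estimator and contains the main theorems. The proofs are collected in the appendix.

\section{Model Framework and Out-Of-Bag Contrasts}

We observe $n\ge4$ independent copies $(\X_i,Y_i)$ of $(\X,Y)$, where $\X$ has law $\mu$ on $[0,1]^p$ and
\begin{equation}\label{model}
Y=m(\X)+\epsilon,\quad \E[m(\X)^2]<\infty,\quad \E[\epsilon\mid\X]=0,\quad \E[\epsilon^2\mid\X]=\sigma^2<\infty .
\end{equation}
The estimator has one tuning constant $K>0$. We use the following two conditions separately.
\begin{itemize}
\item[(I)] $\epsilon$ is independent of $\X$.
\item[(K)] $|m|\le K$ and $\E[\epsilon^4\mid\X]\le K^4$.
\end{itemize}
Model \eqref{model} with (I) is the model of \cite{ramosaj2019}. We write $\var$ and $\cov$ for the empirical variance and covariance of vectors in $\R^n$, with divisor $n$. The projection of $z\in\R$ onto $[-D,D]$ is $[z]_D$, and $0/0=0$.

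The seed $\Theta$ of a tree consists of $a_n\le n$ indices, drawn uniformly with or without replacement, and of independent auxiliary randomness. The set $S(\Theta)$ of drawn indices is the \emph{bag}. The tree is a recursive binary partition of $[0,1]^p$ into at most $n$ boxes, and each node carries an average of drawn responses. Apart from this, the tree is an arbitrary measurable function of the drawn observations and the auxiliary randomness. Let $T_\Theta$ be its prediction. Let $T_\Theta^{(k)}$ be the prediction after pruning at depth $k$ and clipping to $[-K,K]$, and put $m_n^{(k)}=\E_\Theta[T_\Theta^{(k)}]$. Throughout we assume
\begin{equation}\label{q}
q:=\P(1,2\notin S(\Theta))\ge q_0
\end{equation}
for a constant $q_0>0$. This covers the bootstrap, with $q_0=1/16$, and, for large $n$, subsampling with $\limsup a_n/n<1$.

The forest has $M\in\N\cup\{\infty\}$ trees, with i.i.d.\ seeds $\Theta_1,\Theta_2,\dots$ independent of the data. Let $\nu$ be the empirical law of the $M$ seeds if $M<\infty$, and the law of $\Theta$ otherwise. With $\nu_i=\nu\{\theta:i\notin S(\theta)\}$, the OOB predictions and the estimator of \cite{ramosaj2019} are
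\[
\hat y_i=\int y_i(\theta)\,\nu(d\theta),\qquad
y_i(\theta)=\frac{\one\{i\notin S(\theta)\}T_\theta(\X_i)}{\nu_i},\qquad
\sRF=\var(Y-\hat y).
\]

We now localize this estimator. Let $O_b=\{1,\dots,n\}\setminus S(\Theta_b)$. Let $\mathcal G_b$ be generated by all covariates, all seeds and the responses in $S(\Theta_b)$. An \emph{OOB system} of tree $b$ consists of a depth $k\ge0$ and a $\mathcal G_b$-measurable set of $N\ge1$ unit vectors $u\in\R^n$. These vectors have disjoint supports in $O_b$, and their entries sum to zero. If $k>0$, they must be pair contrasts $(e_i-e_j)/\sqrt2$. The system yields the estimate
\begin{align*}
V&=\frac1N\sum_u\Big(\sum_iu_iY_i-\int g_u(\theta)\,\nu(d\theta)\Big)^2,\\
g_u(\theta)&=\frac{\one\{\operatorname{supp}u\cap S(\theta)=\emptyset\}}{q}\sum_iu_iT_\theta^{(k)}(\X_i).
\end{align*}
For $k>0$, this uses differences of residuals from the trees that omit both points. For $k=0$, we have $g_u=0$. The summands of $V$ are in general dependent, since each response helps to predict the others. Nevertheless, the lower tail behaves as for an independent sum. Put $\kappa=100K^2/q^2$.

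\begin{lemma}\label{tail}
Consider model \eqref{model} and any OOB system of tree $b$.
\begin{itemize}
\item[(a)] Under (K), $\P(V\le\sigma^2-y\mid\mathcal G_b)\le\exp(-Ny^2/\kappa^2)$ for all $y>0$.
\item[(b)] Under (I), $\P(V\le\sigma^2-\eta\mid\mathcal G_b)\le e^{-cN}$ for each $\eta>0$, where $c>0$ depends only on $\eta$, $K$, $q_0$ and the law of $\epsilon$.
\end{itemize}
\end{lemma}

The unclipped estimator $\sRF$ obeys a one-sided bound after a small observable adjustment. Define $\hat T_n=\int n^{-1}\sum_iy_i(\theta)^2\,\nu(d\theta)$.

\begin{lemma}\label{guard}
In model \eqref{model},
\[
\E\Big[\big(\var(\epsilon)-\sRF-\hat T_n/\sqrt n\big)_+\Big]\le\frac{4\sigma^2+2\sigma\sqrt{\Var m(\X)}}{\sqrt n},
\]
and $\E[\hat T_n]\le2q_0^{-1}\E[\max_iY_i^2]$.
\end{lemma}

\section{Residual Variance Estimation}

Number the nodes of each tree $\ell=1,2,\dots$ by increasing depth. Put $J_1=\{1,\dots,p\}$. For $\ell\ge2$, let $J_\ell$ be the set of split variables on the path to node $\ell$. For each set $J$ of variables, number the dyadic cubes of $[0,1]^J$ as $\iota=1,2,\dots$ by decreasing side length; cubes of equal size form a partition. To obtain the \emph{pairs in} a set $A$, sort the indices $i\in O_b$ with $\X_i\in A$ and match the first with the second, the third with the fourth, and so on.

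Each tree $b$ contributes three kinds of systems, each with an integer label $\Lambda$.
\begin{itemize}
\item[(F1)] \emph{Node systems} use the pairs in node $\ell$ and any depth $k\ge0$. Here $\Lambda=b\ell(k+1)$.
\item[(F2)] \emph{Cube systems} use the pairs in cube $\iota$ of $[0,1]^p$, with $k=0$. Here $\Lambda=b\iota$.
\item[(F3)] \emph{Two-scale systems} have $k=0$. Choose $J=J_\ell$, cube $\iota$ of $[0,1]^J$, a degree $r\ge0$ and $N=\lceil2^{-\tau}n\rceil$ with $\tau\in\N$. The \emph{cells} are the dyadic subcubes of side $h=2^{-\lfloor(\log_2n)/|J|\rfloor}$. In each cell, consider the indices in $O_b$ whose $J$-coordinates lie in it. Form all vectors $\mathbf v=e_i-e_j-w$, where $i\ne j$ are two such indices, $w$ is supported on the others, and $\sum_lv_lP(\X_{l,J})=0$ for all polynomials $P$ of degree at most $r$. Select one minimizing the \emph{score}
\[
h^{-1}\|\X_{i,J}-\X_{j,J}\|_\infty+\|w\|_1,
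\]
which is a linear program for each pair. The system consists of the vectors $\mathbf v/\|\mathbf v\|_2$ from the $N$ cells with the smallest scores. Here $\Lambda=b\ell\iota(r+1)\tau$.
\end{itemize}
Ties are broken by a fixed rule, and systems that cannot be formed are omitted. Summing over all parameter values gives
\begin{equation}\label{kraft}
\sum\Lambda^{-2}\le(\pi^2/6)^3+(\pi^2/6)^2+(\pi^2/6)^5<20 .
\end{equation}
Give each system the weight $\omega=\log(e\Lambda^2n/N)$, and call it \emph{admissible} if $N\ge\omega\log n$. Only finitely many systems are admissible. Our estimator is
\begin{equation}\label{est}
\smin=\min\Big\{\var(Y),\ \ \sRF+\frac{\hat T_n}{\sqrt n},\ \ \min_{\text{admissible}}\Big(V+\kappa\sqrt{\omega/N}\Big)\Big\}.
\end{equation}
No further trees are grown. There is no search over all subsets of variables, since each tree proposes fewer than $2n$ of them.

\begin{theorem}\label{universal}
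Fix any distribution satisfying \eqref{model} and (I), and any $K>0$. For every sequence of forests satisfying \eqref{q}, with arbitrary splitting rules, depths and numbers of trees $1\le M\le\infty$,
\[
\smin\stackrel{L_1}{\longrightarrow}\sigma^2\qquad\text{as }n\to\infty .
\]
\end{theorem}

The next result is nonasymptotic, so the distribution and the dimension may change with $n$. For a function $f$ and a set $A$, let $\Var_A(f)$ be the variance of $f$ under $\mu(\cdot\mid A)$.

\begin{theorem}\label{oracle}
Assume \eqref{model} and (K). The following bounds hold with a constant $C$ depending only on $q_0$.
\begin{itemize}
\item[(a)] $\E|\smin-\sigma^2|\le\E|\sRF-\sigma^2|+(CK^2+\E[\hat T_n])/\sqrt n$.
\item[(b)] Let $A$ be a node of the first tree, selected by any rule that depends only on $\Theta_1$, the observations in its bag and the true distribution. Suppose that $\mu(A)\ge\mu_0$ almost surely, where $n\mu_0\ge C\log^2n$. Then, for every $0\le k\le n$,
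\[
\E|\smin-\sigma^2|\le C\Big\{\E\big[\Var_A(m-m_n^{(k)})\big]+\frac{K^2}{M}+K^2\sqrt{\frac{\log n}{n\mu_0}}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the Uncorrected Estimator]\mbox{ }\\
(a) Theorem~\ref{universal} is false for $\sRF$. For example, infinite forests of trees without splits give the limit $\Var Y$.\\
(b) By Lemma~\ref{guard}, the extra term in Theorem~\ref{oracle}(a) is $O(n^{-1/2})$ for bounded responses and $O(n^{-1/2}\log n)$ for Gaussian errors.\\
(c) In growing dimension and with $M\to\infty$, Theorem~\ref{oracle}(b) replaces \eqref{cons} by a local condition. It suffices that the clipped forest, pruned at some depth, is consistent up to an additive constant on one node with $n\mu_0/\log^2n\to\infty$. Neither the node nor the depth has to be known.
\end{remark}

\subsection{Rate-adaptive Estimation}

Fix $s\in\N$ and $\beta,L,c_0>0$, and put $r=\lceil\beta\rceil-1$. A function is $(\beta,L)$-H\"older on a cube if it is $r$ times differentiable there and each partial derivative of order $r$ changes by at most $L\|\x-\x'\|_\infty^{\beta-r}$ between $\x$ and $\x'$. We need smoothness only locally.
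\begin{itemize}
\item[(H)] The function $m$ depends only on $\x_J$, where $|J|=s$. There is a dyadic cube $Q\subset[0,1]^J$ of side at least $c_0$ on which $m$ is $(\beta,L)$-H\"older and the law of $\X_J$ dominates $c_0$ times Lebesgue measure.
\end{itemize}
Outside $Q$, condition (H) imposes no regularity on $m$ or on the design.

If $p>s$, the forest has to find $J$. For a box $B$, put $\Phi(B)=(\E[Y\one_B(\X)])^2/\mu(B)$. The gain of cutting a box $A$ at $x_j=z$ is
\[
\Gamma(A,j,z)=\Phi(A\cap\{x_j<z\})+\Phi(A\cap\{x_j\ge z\})-\Phi(A).
\]
By \emph{Breiman's forest} we mean the usual default. Bags consist of $n$ draws with replacement. At each node, a fresh uniform subset of $m_{try}=\lfloor p/3\rfloor$ variables is offered, and the cut maximizes the gain computed from the draws. A node is split if it holds more than five draws and this gain is positive. We use the following condition, for a fixed $\gamma>0$.
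\begin{itemize}
\item[(S)] Each covariate outside $J$ is independent of $\X_J$. Moreover, $J$ can be ordered as $j_1,\dots,j_s$ such that, for every $l\le s$, each box $A$ restricting only $x_{j_1},\dots,x_{j_{l-1}}$ with $\mu(A)\ge2^{1-l}$ has a cut with $\Gamma(A,j_l,z)\ge\gamma^2$.
\end{itemize}
Condition (S) concerns only large boxes. Under the uniform design, it holds for the additive functions of \cite{scornet2015}, with $J$ indexing the nonconstant components. It also holds for every function whose slope in each relevant variable is bounded below by a positive constant.

Define
\[
r_n=\begin{cases}
n^{-1/2},& s\le4\beta,\\
(\sqrt{\log n}/n)^{4\beta/(4\beta+s)},& s>4\beta,\ \beta\le1,\\
(\log n)^{2/(s+4)}\,n^{-2(\beta+1)/(s+4)},& s>4\beta,\ \beta>1.
\end{cases}
\]

\begin{theorem}\label{rates}
Assume \eqref{model}, (K) and (H). There are constants $c,C>0$, depending only on $s,\beta,L,c_0,K,q_0$ and, in case (b), on $\gamma$, such that
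\[
\E|\smin-\sigma^2|\le Cr_n\qquad\text{for all }n\ge C
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $p=s$ and the forest is arbitrary;
\item[(b)] $3s\le p\le e^{cn}$, condition (S) holds, and the forest is Breiman's with $M\ge C\log n$ trees.
\end{itemize}
\end{theorem}

The estimator uses none of $s,J,Q,\beta,L,c_0,\gamma$. For the lower bounds, put $m_0(\x)=(x_1+\dots+x_s)/s$ and $\gamma=2^{-s}/(8s)$. Let $\mathcal P_\beta$ be the class of distributions with uniform $\X$, independent $N(0,\sigma^2)$ errors with $\sigma\le1$, and $m=m_0+f$. Here $f$ is a $(\beta,1)$-H\"older function of $x_1,\dots,x_s$ with $|f|\le\gamma$.

This class satisfies (K) and (H) with $K=L=2$ and $c_0=1$. It also satisfies (S): for $m_0$, the cut at $1/2$ has $\sqrt\Gamma=\sqrt{\mu(A)}/(4s)\ge2\gamma$, and adding $f$ changes $\sqrt\Gamma$ by at most $\gamma$.

\begin{theorem}\label{lower}
Let $p\ge s$. The following bounds hold for some $c>0$ and all large $n$.
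\begin{itemize}
\item[(a)] If $s>2\beta$, then every forest satisfies
\[
\sup_{\mathcal P_\beta}\E|\sRF-\sigma^2|\ge c\,n^{-2\beta/(2\beta+s)} .
\]
\item[(b)] Let $\beta\le1$, $s>4\beta$ and $\eta>0$. Suppose that estimators $\hat\sigma_n^2$ satisfy $\E|\hat\sigma_n^2-1|\le n^{-4\beta/(4\beta+s)-\eta}$ for large $n$ when $m=m_0$ and $\sigma=1$. Then
\[
\sup_{\mathcal P_\beta}\E|\hat\sigma_n^2-\sigma^2|\ge c\,r_n .
\]
\end{itemize}
\end{theorem}

The bound in (a) exceeds $r_n$ by a power of $n$. Part (b) applies to every estimator that has the rate $n^{-1/2}$ at the linear function $m_0$, as $\smin$ does in both cases of Theorem~\ref{rates}. The rate $n^{-1/2}$ cannot be improved even for known $m$. Hence $r_n$ is the exact adaptive rate whenever $\beta\le1$ or $\beta\ge s/4$.

\section{Conclusion}

Consistency of a random forest is not needed to estimate a constant residual variance from its OOB observations. The penalized minimum \eqref{est} is consistent under the moment assumptions of \cite{ramosaj2019} alone. Its accuracy is governed by the region where the problem is easiest, whereas $\sRF$ pays for the error of the forest everywhere. In sparse models, the forest only has to find the relevant variables.

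The results have limits. Constancy of the conditional variance is essential for taking a minimum over regions. Condition \eqref{q} excludes subsampling with $a_n/n\to1$, and the rates require a valid bound $K$. The constant $\kappa$ is chosen for the proofs and would need calibration in applications. For $1<\beta<s/4$ we match the exponent of \cite{aronow2026}, but we do not claim that our logarithmic factor is necessary.

\section{Appendix}

Constants $c,C>0$ may change from line to line and depend only on the quantities allowed in the statement being proved. The indicators of $i\in O_b$ have means at least $q_0$ and nonpositive correlations. Chebyshev's inequality therefore gives
\begin{equation}\label{oob}
\P(|O_b|<q_0n/2)\le C/n .
\end{equation}
For a vector $u$ of a system, write $\xi_u=\sum_iu_i\epsilon_i$ and $d_u=\sum_iu_im(\X_i)$. Note that $|g_u|\le G:=\sqrt2K/q$.

\begin{proof}[Proof of Lemma \ref{tail}]
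We may assume $\sigma>0$. We work conditionally on $\mathcal G_b$, so that $\nu$ and the $d_u$ are fixed. The $\xi_u$ are then independent, with mean zero and variance $\sigma^2$.

Suppose that there are numbers $\varsigma,v$ and functions $\psi_u(z,g)$, affine in $g$, such that
\begin{equation}\label{psi}
(z+d_u-g)^2\ge\psi_u(z,g),\qquad
\E\, e^{-\lambda(\psi_u(\xi_u,g)-\varsigma)}\le e^{\lambda^2v^2/2}
\end{equation}
for all $z\in\R$, $|g|\le G$ and $\lambda\ge0$. Since $\psi_u$ is affine in $g$,
\[
N(V-\varsigma)\ge\int Z(\theta)\,\nu(d\theta),\qquad
Z(\theta)=\sum_u\{\psi_u(\xi_u,g_u(\theta))-\varsigma\}.
\]
Fix $\theta$. Divide the vectors into those whose support meets $S(\theta)$ and the rest. In the first group, $g_u(\theta)=0$. Condition on the errors indexed by $S(\theta)$ and by the supports of the first group. This fixes every $g_u(\theta)$ and leaves the joint law of the $\xi_u$ in the second group unchanged. Integrating out the second group and then the first gives $\E e^{-\lambda Z(\theta)}\le e^{N\lambda^2v^2/2}$. By Jensen's inequality for $\nu$ and Fubini's theorem, $\E e^{-\lambda N(V-\varsigma)}$ obeys the same bound. Hence
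\begin{equation}\label{chernoff}
\P(V\le\varsigma-y)\le\exp\{-Ny^2/(2v^2)\}.
\end{equation}

It remains to construct $\psi_u$. If $|d_u|>G+4\sigma$, take $\psi_u(z,g)=2\sigma^2\one\{|z|\le2\sigma\}$. The first inequality in \eqref{psi} holds because $|z+d_u-g|>2\sigma$ for $|z|\le2\sigma$. The mean of $\psi_u(\xi_u,g)$ is at least $3\sigma^2/2$. Hoeffding's lemma thus gives the second inequality for all $\varsigma\le\sigma^2$ and $v\ge\sigma^2$. For the remaining $u$, the number $t=d_u-g$ satisfies $|t|\le2G+4\sigma$.

(a) Take $\psi_u=z^2+2zt=(z+t)^2-t^2$ and $\varsigma=\sigma^2$. A nonnegative variable $U$ satisfies $\E e^{-\lambda(U-\E U)}\le e^{\lambda^2\E[U^2]/2}$, because $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Apply this to $U=(\xi_u+t)^2$. Since $\sigma\le K$ and $\E\xi_u^4\le3K^4$,
\[
(\E U^2)^{1/2}\le(3^{1/4}K+2G+4K)^2\le67K^2/q^2=:v .
\]
As $2v^2\le\kappa^2$, the claim follows from \eqref{chernoff}.

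(b) Let $\delta_D$ be the supremum of $\|\xi_u-[\xi_u]_D\|_2$ over all $n$ and all unit vectors $u$. Write $\epsilon=\epsilon'+\epsilon''$ with $\epsilon'=[\epsilon]_R-\E[\epsilon]_R$, and split $\xi_u=\xi_u'+\xi_u''$ accordingly. Then $|\xi_u-[\xi_u]_D|\le(\xi_u')^2/D+|\xi_u''|$, so
\[
\delta_D\le4\sqrt3R^2/D+\|\epsilon''\|_2 .
\]
Letting first $D$ and then $R$ tend to infinity shows that $\delta_D\to0$.

Put $D_0=2\sqrt2K/q_0+4\sigma$, and take $\psi_u=[z]_D^2+2t[z]_D$ with $D\ge D_0$. Since $|t|\le D$, we have $(z+t)^2\ge([z]_D+t)^2\ge\psi_u$. For sufficiently large $D$,
\[
\E\psi_u(\xi_u,g)\ge(\sigma-\delta_D)_+^2-2D_0\delta_D\ge\sigma^2-\eta/2=:\varsigma .
\]
As $|\psi_u|\le3D^2$, Hoeffding's lemma gives \eqref{psi} with $v=3D^2$. Now use \eqref{chernoff} with $y=\eta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{guard}]
Write $\mathbf m=(m(\X_i))_{i\le n}$. Expanding the empirical variance and dropping $\var(\mathbf m-\hat y)$ gives
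\[
\sRF\ge\var(\epsilon)+2\cov(\epsilon,\mathbf m)-2\int\cov(\epsilon,y(\theta))\,\nu(d\theta).
\]
Conditioning on the covariates yields $\E|\cov(\epsilon,\mathbf m)|\le\sigma\sqrt{\Var m(\X)/n}$.

Now condition on the seeds and fix $\theta$. Put $t=(n^{-1}\sum_iy_i(\theta)^2)^{1/2}$ and $Z=(nt)^{-1}\sum_i\epsilon_iy_i(\theta)$. The vector $y(\theta)$ vanishes on $S(\theta)$ and is determined by the covariates and the responses in $S(\theta)$. Hence $\E Z^2\le\sigma^2/n$. With $\bar\epsilon$ the mean of the errors,
\[
2\cov(\epsilon,y(\theta))\le2t(|Z|+|\bar\epsilon|)\le t^2/\sqrt n+\sqrt n(|Z|+|\bar\epsilon|)^2 .
\]
The last term has expectation at most $4\sigma^2/\sqrt n$. Integration over $\theta$ proves the first claim.

For the second, $\hat T_n\le\max_iY_i^2\cdot n^{-1}\sum_i\one\{\nu_i>0\}/\nu_i$, and the two factors are independent. If $M=\infty$, then $\nu_i\ge q_0$. Otherwise $M\nu_i$ is binomial with success probability at least $q_0$, so $\E[\one\{\nu_i>0\}/\nu_i]\le2M\,\E[(M\nu_i+1)^{-1}]\le2/q_0$.
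\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Fix $\eta>0$. Admissibility of a system of tree $b$ is $\mathcal G_b$-measurable and implies $N\ge\log(e\Lambda^2)\log n$. The bound in Lemma~\ref{tail}(b) is then at most $n^{-c}\Lambda^{-2}$, once $c\log n\ge2$. By \eqref{kraft}, all admissible systems satisfy $V>\sigma^2-\eta$ with probability at least $1-20n^{-c}$. Lemma~\ref{guard} and the law of large numbers handle the other two entries of \eqref{est}. Hence $\P(\smin\le\sigma^2-\eta)\to0$.

By martingale convergence in $L_2(\mu)$, the sum $\sum_Q\mu(Q)\Var_Q(m)$ over the dyadic cubes of a given side tends to zero with the side. So there is a dyadic cube $Q$ with $\mu(Q)>0$ and $\Var_Q(m)\le\eta$. Consider its system (F2) in the first tree. The label is fixed, and by \eqref{oob}, $N\ge cn$ with probability tending to one. Thus the system is admissible with probability tending to one, and its penalty tends to zero in probability.

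Given $O_1$ and the set of indices with $\X_i\in Q$, the statistic $V$ is a mean of $N$ i.i.d.\ variables. Their law does not depend on $n$, and their expectation is $\sigma^2+\Var_Q(m)$. Therefore $\P(\smin>\sigma^2+2\eta)\to0$.

This proves convergence in probability. Since $0\le\smin\le n^{-1}\sum_iY_i^2$, the sequence is uniformly integrable, and convergence in $L_1$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
For an admissible system, Lemma~\ref{tail}(a) gives
\[
\E\big[(\sigma^2-V-\kappa\sqrt{\omega/N})_+\mid\mathcal G_b\big]
\le\int_0^\infty e^{-\omega-Ny^2/\kappa^2}dy
\le\frac{\kappa e^{-\omega}}{\sqrt N}\le\frac{\kappa}{\Lambda^2\sqrt n}.
\]
Under (K), both $\var(Y)-\Var Y$ and $\var(\epsilon)-\sigma^2$ have $L_1$-norm at most $CK^2/\sqrt n$. Together with \eqref{kraft} and Lemma~\ref{guard}, this shows
\begin{equation}\label{under}
\E[(\sigma^2-\smin)_+]\le CK^2/\sqrt n .
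\end{equation}
Part (a) follows from \eqref{under} and $\smin\le\sRF+\hat T_n/\sqrt n$.

If a system is admissible on an event $F$, then $\Var Y\le\sigma^2+K^2$ implies
\begin{equation}\label{over}
(\smin-\sigma^2)_+\le\one_F\big(|V-\sigma^2|+\kappa\sqrt{\omega/N}\big)+K^2\one_{F^c}+|\var(Y)-\Var Y| .
\end{equation}
For (b), we apply this to the system (F1) of $A$ with depth $k$. Let $\mathcal H$ be generated by $\Theta_1$ and the observations in its bag. Put $O=O_1$, $I=\{i\in O:\X_i\in A\}$ and
\[
F=\{|O|\ge q_0n/2,\ |I|\ge|O|\mu(A)/2\}.
\]
Given $\mathcal H$, the count $|I|$ is binomial, so $\P(F^c)\le C/(n\mu_0)$. On $F$, we have $N\ge cn\mu_0$ and $\omega\le C\log n$. The system is therefore admissible on $F$, with penalty at most $CK^2\sqrt{\log n/(n\mu_0)}$.

Put $B=N^{-1}\sum_u(d_u-\int g_u\,d\nu)^2$. Then
\[
V-\sigma^2-B=\frac1N\sum_u(\xi_u^2-\sigma^2)+\frac2N\sum_u\xi_ud_u-\int\frac2N\sum_u\xi_ug_u(\theta)\,\nu(d\theta).
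\]
Given $\mathcal G_1$, each of the three normalized sums has second moment at most $CK^4/N$. For the third, fix $\theta$ and condition on the errors in $S(\theta)$. Hence $\E[|V-\sigma^2-B|\mid\mathcal G_1]\le CK^2/\sqrt N$, and it remains to bound $\E[\one_FB]$.

For a pair $e=\{i,j\}$, let $\chi_e=\one\{e\cap S(\Theta)=\emptyset\}$ and
\[
f_e=\E_\Theta[T_\Theta^{(k)}\mid\chi_e=1],\qquad
D_e=\tfrac12\{(m-f_e)(\X_i)-(m-f_e)(\X_j)\}^2 .
\]
The function $f_e$ is a symmetric function of the observations outside $e$. For the contrast $u$ on $e$, we have $D_e=(d_u-\E_\Theta g_u)^2$. Given the data and $\Theta_1$, the other seeds are i.i.d., so $\int g_u\,d\nu-\E_\Theta g_u$ has second moment at most $5G^2/M$.

Given $\mathcal H$ and $I$, the observations in $I$ are exchangeable, and all $D_e$ with $e\subset I$ have the same expectation. Consequently,
\[
\E[\one_FB]\le\frac{10G^2}{M}+2\,\E\Big[\one_F\binom{|I|}{2}^{-1}\sum_{e\subset O}\one\{e\subset I\}D_e\Big].
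\]
Given $\mathcal H$ and the observations outside $e\subset O$, the variable $\one\{e\subset I\}D_e$ has expectation $\mu(A)^2\Var_A(m-f_e)$. Using the lower bound for $|I|$ on $F$, we obtain
\begin{equation}\label{Bbound}
\E[\one_FB]\le\frac{CK^2}{M}+C\,\E\Big[\one\{|O|\ge q_0n/2\}\binom{|O|}{2}^{-1}\sum_{e\subset O}\Var_A(m-f_e)\Big].
\end{equation}

Finally, we compare $f_e$ with $m_n^{(k)}$. Fix the data and $\x$, and put
\[
c_e=\Cov_\Theta(T_\Theta^{(k)}(\x),\chi_e)=q\{f_e(\x)-m_n^{(k)}(\x)\}.
\]
For disjoint pairs, $q'=\E[\chi_e\chi_{e'}]$ is at most $q^2$ under both resampling schemes. With sums over any family of disjoint pairs,
\[
\Var_\Theta\Big(\sum c_e\chi_e\Big)=(q-q')\sum c_e^2+(q'-q^2)\Big(\sum c_e\Big)^2\le q\sum c_e^2 .
\]
Since $\sum c_e^2=\Cov_\Theta(T_\Theta^{(k)}(\x),\sum c_e\chi_e)$, the Cauchy--Schwarz inequality gives $\sum c_e^2\le qK^2$. Averaging over all maximal matchings of $O$ yields
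\[
\binom{|O|}{2}^{-1}\sum_{e\subset O}\{f_e(\x)-m_n^{(k)}(\x)\}^2\le\frac{K^2}{q\lfloor|O|/2\rfloor}.
\]
Integrate with respect to $\mu(\cdot\mid A)$. The average in \eqref{Bbound} is then at most $2\Var_A(m-m_n^{(k)})+CK^2/n$. Combining this with \eqref{under} and \eqref{over} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
By \eqref{under}, it suffices to bound $\E[(\smin-\sigma^2)_+]$. Put $\alpha=\min(\beta,1)$. Let $t=1$ if $s\le4\beta$, and $t=(n^{4\beta/s-1}\log n)^{1/(4\alpha+s)}$ otherwise. For large $n$, we have $t\le1$, $nt^s\ge n^c$ and
\begin{equation}\label{balance}
n^{-2\beta/s}t^{2\alpha}+\sqrt{\frac{\log(e/t)}{nt^s}}\le Cr_n .
\end{equation}

\emph{Step 1: Many cells have a small score.} Carry out construction (F3) on $O_b$ with the true $J$, $Q$ and $r$, whether or not tree $b$ proposes $J$. We have $1\le nh^s\le2^s$, and $Q$ contains at least $cn$ cells. By (H), the law of $\X_J$ is a mixture giving weight at least $c_0^{s+1}$ to the uniform law on $Q$. Apply \eqref{oob} and Chebyshev's inequality to the number of OOB points from this component and to an independent Poisson variable of smaller mean. On an enlarged probability space, and outside an event of probability $C/n$, the OOB points then contain a homogeneous Poisson process on $Q$ of intensity $cn$.

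Let $D$ be the dimension of the space of polynomials of degree at most $r$ in $s$ variables. Choose $D$ points in $(0,1/2)^s$ at which interpolation by such polynomials is uniquely solvable. By continuity, they have disjoint neighborhoods $U_1,\dots,U_D\subset(0,1/2)^s$ with the following property. For all $z_l\in U_l$, the Lagrange polynomials $P_1,\dots,P_D$ exist and have Lipschitz constants at most $C$ on the unit cube.

Divide $[1/2,1)^s$ into $\lceil1/t\rceil^s$ equal subcubes. Call a cell \emph{good} if, after rescaling it to the unit cube, each $U_l$ contains a Poisson point and some subcube contains two Poisson points $z,z'$. The weights $w_l=P_l(z)-P_l(z')$ then define a feasible vector with score at most $C_1t$.

Each subcube contains two points with probability at least $ct^{2s}$, and counts in disjoint sets are independent. Thus the cells are good independently, each with probability at least $ct^s$. By Chernoff's bound, there is $c_1\in(0,1]$ such that the event
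\[
F_b'=\{\text{at least }c_1nt^s\text{ cells have score at most }C_1t\}
\]
has probability at least $1-C/n$.

\emph{Step 2: Error of the two-scale system.} Choose $\tau$ with $c_1nt^s/4\le N\le c_1nt^s$, and let $V_b$ be the resulting statistic. On a selected cell, let $R$ be the difference between $m$ and its Taylor polynomial of degree $r$ at the center. Then
\[
|R|\le Ch^\beta,\qquad |R(\x)-R(\x')|\le Ch^{\beta-\alpha}\|\x-\x'\|_\infty^\alpha .
\]
The vector $\mathbf v$ annihilates the polynomial, and $\|\mathbf v\|_2\ge\sqrt2$. On $F_b'$ its score is at most $C_1t$, so $|d_u|\le Ch^\beta t^\alpha$. Given $\mathcal G_b$, the summands $(\xi_u+d_u)^2$ are independent, with means $\sigma^2+d_u^2$ and bounded variances. Hence
\begin{equation}\label{twoscale}
\E[\one_{F_b'}|V_b-\sigma^2|]\le C(h^{2\beta}t^{2\alpha}+N^{-1/2})\le Cr_n .
\end{equation}

Suppose that $b\le n$ and that tree $b$ has $J_\ell=J$ for some $\ell<2^{s+1}$. Then $\Lambda\le Cb\tau$ and $\omega\le C\{\log(e/t)+\log b\}$. On $F_b'$, the system is admissible for large $n$. By \eqref{balance},
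\begin{equation}\label{penalty}
\kappa\sqrt{\omega/N}\le Cr_n\sqrt{\log(eb)} .
\end{equation}
In case (a), this applies with $b=\ell=1$, and \eqref{over} completes the proof.

\emph{Step 3: Uniform approximation of the gains.} In case (b), let $P^*$ be the empirical law of the draws of tree $b$, and let $\Gamma^*$ be the gain under $P^*$. We claim that there is an event $F_b''$ of probability at least $1-C/n$, depending only on the data and these draws, on which
\begin{equation}\label{gain}
\big|\sqrt{\Gamma^*(A,j,z)}-\sqrt{\Gamma(A,j,z)}\big|<\gamma/2,\qquad |P^*(\X\in A)-\mu(A)|\le2^{-s}
\end{equation}
for all $j,z$ and all boxes $A$ restricting at most $s-1$ coordinates.

The number $\sqrt\Gamma$ is the $L_2$-norm of an orthogonal projection of $Y$. The projection is onto the centered functions that vanish outside $A$ and are constant on both children. The same holds for $\sqrt{\Gamma^*}$ under $P^*$. Since $\E Y^4\le16K^4$, there is a constant $R$ such that $Y'=[Y]_R$ satisfies $\|Y-Y'\|_2\le\gamma/16$. The $P^*$-mean of $(Y-Y')^2$ has variance at most $32K^4/n$. So it is at most $(\gamma/8)^2$ with probability at least $1-C/n$. Replacing $Y$ by $Y'$ then changes the two square roots by at most $\gamma/16$ and $\gamma/8$.

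Consider the sets $B\times(y,\infty)$ with $y\ge-\infty$, where the box $B$ restricts at most $s$ coordinates. Their shatter coefficient is at most $\mathcal S=p^s(n+1)^{2s+1}$. By the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{devroye1996}, the empirical law of $n$ i.i.d.\ points deviates from their common law by more than $\eta$ on this class with probability at most $8\mathcal Se^{-n\eta^2/32}$. Apply this to the sample and then, conditionally, to the draws. For fixed $\eta$ and $p\le e^{cn}$ with $c$ small, $P^*$ is within $2\eta$ of the true law on the class, with probability at least $1-C/n$.

Integration over $y$ shows that the two means of $Y'\one_B$ then differ by at most $6R\eta$. On the convex cone $|a|\le Rv$, the partial derivatives of $a^2/v$ are bounded by $2R$ and $R^2$. Thus the two values of $\Phi(B)$ for $Y'$ differ by at most $14R^2\eta$, and the gains by at most $42R^2\eta$. Choose $\eta\le2^{-s-1}$ with $42R^2\eta\le(\gamma/8)^2$. The total error in the square roots is at most $5\gamma/16$, which proves \eqref{gain}.

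\emph{Step 4: Some tree proposes $J$.} Draw the offered variable sets in advance for all potential nodes. In tree $b$, follow the child of larger $\mu$-mass from the root; if the tree ends, continue through potential nodes by a fixed rule. Let $H_b$ be the event that, for each $l\le s$, the set offered at depth $l-1$ on this path meets $J$ exactly in $\{j_l\}$. Given the data, the draws and the path so far, each step has probability
\[
\frac{m_{try}}p\prod_{i=0}^{s-2}\frac{p-m_{try}-i}{p-1-i}\ge\frac15\,3^{-(s-1)}\ge5^{-s},
\]
because $p\ge3s$. The events $H_b$ therefore have a common probability $\vartheta\ge5^{-s^2}$. They are independent of each other and jointly independent of the data and all draws.

On $H_b\cap F_b''$, the path splits $j_1,\dots,j_s$ in this order. Indeed, suppose that its node $A$ at depth $l-1$ restricts only $j_1,\dots,j_{l-1}$. Then $\mu(A)\ge2^{1-l}$, and by \eqref{gain} the node contains at least $2^{-s}n>5$ draws. By (S), some cut in $j_l$ has $\sqrt\Gamma\ge\gamma$. All other offered variables are independent of $\X_J$ and have $\Gamma=0$. By \eqref{gain}, CART selects $j_l$. The node reached at depth $s$ thus has $J_\ell=J$ and $\ell<2^{s+1}$.

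Let $\hat b$ be the first $b$ for which $H_b$ occurs, and let $b_0=\lceil5^{s^2}\log n\rceil$. We may assume $b_0\le\min(M,n)$, and we have $\P(\hat b>b_0)\le1/n$. The event $F_b=F_b'\cap F_b''$ and the statistic $V_b$ depend only on the data and the draws, so they are independent of $\hat b$. Apply \eqref{over} to the system of tree $\hat b$ on $\{\hat b\le b_0\}\cap F_{\hat b}$. By \eqref{twoscale} and \eqref{penalty},
\[
\E[(\smin-\sigma^2)_+]\le Cr_n\sum_{b\ge1}\vartheta(1-\vartheta)^{b-1}\sqrt{\log(eb)}+\frac{C}{\sqrt n}\le Cr_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Throughout, $J=\{1,\dots,s\}$.

(a) Let $\sigma=1$ and $H=\lceil n^{1/(2\beta+s)}\rceil$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^s$. For $a\in\{0,\dots,H-1\}^s$, put $\varphi_a(\x)=H^{-\beta}\varphi(H\x_J-a)$. Let $m=m_0+\sum_a\zeta_a\varphi_a$ with independent uniform signs $\zeta_a$. After multiplying $\varphi$ by a small constant, all these distributions lie in $\mathcal P_\beta$. Expectations below include the signs.

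Put $\Delta_i=m(\X_i)-\hat y_i$, with mean $\bar\Delta$. This variable does not depend on $\epsilon_i$, so $\E[\epsilon_i\Delta_i]=0$. Moreover, $|\bar\Delta|\le2+\max_i|Y_i|$, which gives $|\E[\bar\epsilon\bar\Delta]|\le C\sqrt{\log n/n}$. Hence
\begin{equation}\label{bias}
\E[\sRF]-1\ge\E[\var(\Delta)]-C\sqrt{\log n/n}.
\end{equation}

Write $\mathbf f_a=(\varphi_a(\X_i))_{i\le n}$ and $Z_a=\sum_i\varphi_a(\X_i)(Y_i-m_0(\X_i))$. Given the data and the seeds, $\hat y$ is fixed and the signs are independent with variances $1-\tanh^2Z_a$. Therefore
\[
\E[n\var(\Delta)]\ge\sum_a\E\big[(1-\tanh^2Z_a)\,n\var(\mathbf f_a)\big].
\]
Since $nH^{-s}\to\infty$, we have $\|\mathbf f_a\|_2^2\to\int\varphi^2>0$ in probability. If $\mathbf f_a$ has $n_a$ nonzero entries, then $n\var(\mathbf f_a)\ge(1-n_a/n)\|\mathbf f_a\|_2^2$, and $n_a/n\to0$ in probability. Given the design and the signs, $Z_a$ is normal with mean $\pm\|\mathbf f_a\|_2^2$ and variance $\|\mathbf f_a\|_2^2$, so it is bounded in probability. The $H^s$ expectations on the right are equal, and hence all are at least some $c>0$. Thus $\E[\var(\Delta)]\ge cH^s/n\ge cn^{-2\beta/(2\beta+s)}$. For $s>2\beta$, this dominates the last term in \eqref{bias}.

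(b) Put $h=(\log n/n^2)^{1/(4\beta+s)}$ and $\delta=c_*h^\beta$, with $c_*>0$ chosen below. Then $\delta^2=c_*^2r_n$. Since $s>4\beta$, we can fix an integer $R\ge2$ with $nh^{2\beta R}\to0$ and $n(nh^s)^R\to0$. Let $\zeta_a$, $a\in\mathbb Z^s$, be i.i.d.\ bounded variables whose first $R$ moments are standard normal. Gauss--Hermite quadrature provides such a law. Define
\[
\varphi(\mathbf z)=\prod_{j\le s}\cos(\pi z_j/2)\one\{|z_j|\le1\},\qquad
W(\x)=\sum_a\zeta_a\varphi(\x_J/h-a).
\]
At most $2^s$ terms are nonzero at any point, and $\sum_a\varphi(\mathbf z-a)^2=1$. Thus the first $R$ moments of each $W(\x)$ are standard normal. Also, $|W|\le C$ and $W$ has Lipschitz constant at most $C/h$. For small $c_*$, the distributions with $m=m_0+\delta W$ and $\sigma^2=1-\delta^2$ lie in $\mathcal P_\beta$. Let $\P_1$ be the mixture of their sample laws, let $\P_0$ correspond to $(m_0,1)$, and put $\mathcal L=d\P_1/d\P_0$.

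Join two observations if their $J$-coordinates are within $2h$ in the supremum norm. The expected number of edges is at most $n^2(4h)^s/2$. The expected number of subtrees with $R+1$ vertices is at most $Cn(nh^s)^R\to0$. Hence there is an event $F$, determined by the design and of probability at least $3/4-o(1)$, on which there are at most $2n^2(4h)^s$ edges and all components have at most $R$ vertices. Different components involve different $\zeta_a$. Given the design, $\mathcal L$ therefore factorizes over the components.

On a component $\mathcal C$, the vector $(Y_i-m_0(\X_i))_{i\in\mathcal C}$ is standard normal under $\P_0$. Under $\P_1$, it equals $\delta W_{\mathcal C}+\sqrt{1-\delta^2}\,Z$, where $W_{\mathcal C}=(W(\X_i))_{i\in\mathcal C}$ and $Z$ is an independent standard normal vector. The orthonormal Hermite polynomials $H_{\mathbf k}$ satisfy $\E H_{\mathbf k}(\delta w+\sqrt{1-\delta^2}Z)=\delta^{|\mathbf k|}H_{\mathbf k}(w)$. Given the design, Parseval's identity yields
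\[
\E_0[\mathcal L_{\mathcal C}^2]=\sum_{\mathbf k}\delta^{2|\mathbf k|}\{\E H_{\mathbf k}(W_{\mathcal C})\}^2 .
\]
By Mehler's formula, $\sum_{\mathbf k}2^{-|\mathbf k|}H_{\mathbf k}(w)^2=(4/3)^{|\mathcal C|/2}e^{\|w\|_2^2/3}$. On $F$, this is bounded at $w=W_{\mathcal C}$ by a constant independent of $c_*$. The coefficients with $|\mathbf k|=1$ vanish, so $\E_0[\mathcal L_{\mathcal C}^2]\le1+C\delta^4$. For an isolated vertex, all coefficients with $1\le|\mathbf k|\le R$ vanish, and the bound improves to $1+C\delta^{2R}$. Since $n^2h^s\delta^4=c_*^4\log n$,
\[
\E_0[\mathcal L^2\one_F]\le\exp(Cn\delta^{2R}+Cn^2h^s\delta^4)\le2n^{\eta/2}
\]
for small $c_*$ and large $n$.

Let $E=\{|\hat\sigma_n^2-1|>\delta^2/2\}$. The hypothesis and Markov's inequality give $\P_0(E)\le n^{-\eta}$ for large $n$. By the Cauchy--Schwarz inequality, $\P_1(E\cap F)\le(2n^{-\eta/2})^{1/2}\to0$. Thus $\P_1(E^c)\ge1/2$ for large $n$. On $E^c$, the estimate is at least $\delta^2/2$ away from $1-\delta^2$. Its risk under the mixture is therefore at least $\delta^2/4=c_*^2r_n/4$.
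\end{proof}

\end{document}
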